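\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hVar}{\widehat{\operatorname{Var}}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TC}{T_{\mathrm C}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}

\title{Noise-Optimal List Learning of Halfspaces with Malicious Noise}
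\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider learning a homogeneous halfspace in $\R^d$ under an unknown isotropic log-concave distribution with malicious noise of rate $\eta$. A single hypothesis can be guaranteed error $\epsilon$ only if $\eta=O(\epsilon)$. We show that when the learner may return a list of size polynomial in $d$, the optimal noise tolerance becomes $\Theta(\epsilon\sqrt{\log(1/\epsilon)})$. For $\eta=\rho\epsilon$ below this threshold, we find a list of size $d^{\poly(\rho)}$ in time $d^{\poly(\rho)}\poly(1/\epsilon)$, and we show that size $d^{\Omega(\rho^2)}$ is necessary. Above the threshold, lists must have size $2^{\Omega(d)}$. Under nasty noise they must have that size already at $\eta=\Theta(\epsilon)$, so lists separate two models that have the same tolerance for a single halfspace. The algorithm combines localization with a penalized form of soft outlier removal and with random contractions of cumulant tensors.
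\end{abstract}

\section{Introduction}\label{sec:intro}

Halfspaces are the standard test case for learning from data in which both instances and labels may be corrupted. We work with the following model.

\begin{definition}[Malicious noise \cite{Val85}]
Fix a distribution $D$ on $\R^d$ and a unit vector $w^*$, both unknown. Each request for a sample is answered, with probability $1-\eta$, by a \emph{clean} sample $(x,\sign(w^*\cdot x))$ with a fresh $x\sim D$. Otherwise it is answered by a \emph{dirty} sample, chosen by an unbounded adversary who knows the whole history.
\end{definition}

\begin{assumption}\label{as:x}
$D$ has a log-concave density, mean zero and identity covariance.
\end{assumption}

Write $\err_D(w)=\Pr_{x\sim D}[\sign(w\cdot x)\ne\sign(w^*\cdot x)]$. Kearns and Li \cite{KL93} showed that error $\epsilon$ requires $\eta=O(\epsilon)$. Under Assumption~\ref{as:x}, Awasthi, Balcan and Long \cite{ABL17} reached this tolerance in polynomial time. Shen \cite{She21} proved that their algorithm needs only $\tilde O(d/\epsilon)$ samples. He obtained the same guarantees for a multi-round version of nasty noise, where the adversary can also erase clean samples.

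These results say how far from $w^*$ the learner may be left. They do not say how many candidates for $w^*$ remain. A ball of radius $\eta$ holds about $(\eta/\epsilon)^{d-1}$ halfspaces that are $\epsilon$ apart, but an adversary who cannot erase may be unable to make them all plausible. This leads us to ask: \emph{how much malicious noise can be tolerated by a learner who outputs a short list containing a halfspace of error $\epsilon$, and does the power to erase change the answer?}

\subsection{Main results}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds under Assumption~\ref{as:x}. Let $2\le\rho\le c\sqrt{\ln(1/\epsilon)}$, and let the malicious noise rate be at most $\rho\epsilon$. Algorithm~\ref{alg:main} outputs $d^{\poly(\rho)}$ halfspaces, and with probability at least $3/4$ one of them has error at most $\epsilon$. It uses $d^{O(\rho^4)}\cdot\tilde O(1/\epsilon)$ samples and $d^{\poly(\rho)}\poly(1/\epsilon)$ time.
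\end{theorem}

The union of $O(\log\frac1\delta)$ runs succeeds with probability $1-\delta$. Thus, for small $\epsilon$, any constant multiple of the Kearns--Li limit is tolerated in polynomial time, with a list whose size does not depend on $\epsilon$. The range of $\rho$ is optimal up to a constant factor, and the exponent must grow polynomially in $\rho$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following holds for $\epsilon\le1/C$ and $\eta=\rho\epsilon<1/2$. Suppose that under Assumption~\ref{as:x} and malicious noise of rate $\eta$, a learner outputs at most $M$ classifiers, one of which has error at most $\epsilon$ with probability at least $1/2$. Then, whatever its sample size and running time:
\begin{enumerate}
\item if $\rho\ge C\sqrt{\ln(1/\epsilon)}$, then $M\ge2^{\Omega(d)}$;
\item if $C\le\rho\le d^{1/4}$, then $M\ge d^{\Omega(\rho^2)}$, even when $D$ is known to be uniform on a cube.
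\end{enumerate}
\end{theorem}

A list can be reduced to one hypothesis with a few \emph{trusted labels}, meaning true values of $\sign(w^*\cdot x)$ at points chosen by the learner.

\begin{corollary}\label{cor:trusted}
For $2\le\rho\le c\sqrt{\ln(1/\epsilon)}$, the corrupted samples and $\poly(\rho)\log d$ trusted labels suffice to find one halfspace of error $\epsilon$ with probability $2/3$, in the time of Theorem~\ref{thm:main}. In the two cases of Theorem~\ref{thm:lower}, respectively $\Omega(d)$ and $\Omega(\rho^2\log d)$ trusted labels are necessary.
\end{corollary}

\subsection{Contrast with the nasty noise model}

\begin{definition}[Nasty noise \cite{BEK02}]
The learner names a number $N$. The adversary sees $N$ independent clean samples, replaces up to $\eta N$ of them at will, and hands over the result.
\end{definition}

\begin{theorem}\label{thm:nasty}
Under nasty noise with $C\epsilon\le\eta<1/2$, a list that contains a classifier of error $\epsilon$ with probability $1/2$ must have size $2^{\Omega(d)}$, even when $D$ is known to be standard Gaussian.
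\end{theorem}

This follows from a standard argument. Its interest is the comparison with Theorem~\ref{thm:main}: at $\eta=C\epsilon$, erasure is the difference between polynomial time and an exponentially long output.

\subsection{Related works}

For a single hypothesis, randomization improves the Kearns--Li limit only by a constant factor, determined by Blanc \cite{Bla26}. Constant noise rates can be tolerated under a margin condition \cite{She25}, which Assumption~\ref{as:x} excludes. Blanc, Huang, Malkin and Servedio \cite{BHMS26} separate malicious from nasty noise for specially constructed classes under cryptographic assumptions. Our separation concerns lists and is unconditional.

List learning and its use with trusted data go back to \cite{BBV08,CSV17}. The work closest to ours is by Chen, Compton, Kane and Li \cite{CCKL25}, who trade list size for accuracy when estimating the mean of an identity-covariance Gaussian. They filter Hermite tensors while sparing nearly all inliers, and argue that directions with Gaussian moments are irrelevant. We follow that outline. In their problem the shape of the inlier distribution is known, and every accuracy is attainable with a dimension-free list. Theorem~\ref{thm:lower} shows that both conclusions fail here. Our polynomials must be learned from corrupted data, and our tensors can have Frobenius norm growing with $d$. We also avoid their exhaustive search, which is doubly exponential in the accuracy parameter.

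Bounding Appell polynomials through a Poincar\'e inequality is a known device \cite{KS17,LL22}. The dimension-free inequality we use is the recently proved Kannan--Lov\'asz--Simonovits (KLS) conjecture, due to Bizeul, Klartag and Lehec \cite{BKL26} and to Song and Zhang. Cumulant bounds also play a role in that line of work. Random contractions analyzed by matrix concentration come from tensor decomposition \cite{MSS16}, and iterating the noncommutative Khintchine inequality is due to \cite{HP93}. Our lower bounds use the induced distributions of \cite{KL93}.

\medskip\noindent\textbf{Notations.}
The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. For a symmetric tensor $S$ of order $j$, $S[g_1,\dots,g_\ell]$ is its contraction with $\ell$ vectors, and $S[r^\ell]=S[r,\dots,r]$. A \emph{flattening} of $S$ is a matrix obtained by assigning $a$ indices to rows and $j-a$ to columns. It is \emph{proper} if $0<a<j$. The letters $c,C$ denote positive absolute constants that may change between occurrences, while subscripted ones are fixed (Appendix~\ref{app:const}). We take $d\ge2$ and count real arithmetic operations.

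\medskip\noindent\textbf{Roadmap.}
Section~\ref{sec:mal} presents the algorithm and proves Theorem~\ref{thm:main} from a sequence of lemmas. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conc} concludes. The appendix contains the remaining proofs and states the outside results we use.

\section{List Learning with Malicious Noise}\label{sec:mal}

Set $\eta=\rho\epsilon$, which is an upper bound on the true noise rate, and let
\begin{equation}\label{eq:param}
k=\lceil C_0\rho^2\rceil,\qquad J=2k+4,\qquad B=e^{2J},\qquad \xi=C_1/B,\qquad\beta=J^{-7}.
\end{equation}

\subsection{The approach of \cite{ABL17,She21}, and where it stops}

These works restrict the samples to a band around the current halfspace, reweight them to bound their second moments, and minimize a hinge loss. The band shrinks until its width is of order $\eta$, at which point the adversary can flood it. With probability $0.9$ and $\tilde O(d/\eta)$ samples, this gives a unit vector $u$ with $\err_D(u)\le C\eta$ \cite[Theorem~1]{She21}. We condition on this event. The angle between $u$ and $w^*$ is then $O(\eta)$, so
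\[
w^*\ \propto\ u+\eta v\qquad\text{for some }v\perp u,\ \|v\|\le C.
\]
Write each instance as $x=\eta t\,u+z$ with $t\in\R$ and $z\in u^\perp$. Its true label is $\sign(t+v\cdot z)$, and our task is to list $v$ up to distance $O(1/\sqrt k)$. Directions and tensors in this section live on $u^\perp$.

We now \emph{widen} the band to $|t|\le B$, which lowers the noise rate inside it to $\xi$. The band must still lie in the bulk of $D$, that is, $B\eta\le1/20$. This is the only reason for the condition $\rho\le c\sqrt{\ln(1/\epsilon)}$.

Let $P$ be the law of $(t,z)$ given $|t|\le B$. It is log-concave. Draw $N=d^{CJ^2}/\eta$ fresh samples, let $T$ be the multiset of those in the band, and let $\TC\subseteq T$ be the clean ones. Hats denote averages over $\TC$. Define
\[
E_\pm=\{B/2\le\pm t\le B\},\qquad E_0=\{t<0,\ y=+1\}.
\]

\begin{lemma}\label{lem:sample}
With probability at least $0.9$, all of the following hold.
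\begin{enumerate}
\item $|T\setminus\TC|\le\xi|T|$ and $|T\cap E_0|\le\xi|T|$.
\item For $1\le j\le J$ and every polynomial $f(z)$ of degree at most $j$,
\[
\hVar f\le C_2\,\hE\|\nabla f\|^2\qquad\text{and}\qquad(\hE f^J)^{1/J}\le(CJ)^j(\hE f^2)^{1/2}.
\]
\item For every unit $r$, $\hVar(r\cdot z)\ge c$ and $\hE(r\cdot z)^4\le C$.
\item $|\widehat P(A)-P(A)|\le B^{-2}$ for every intersection $A$ of at most five affine halfspaces.
\end{enumerate}
\end{lemma}

We condition on these events as well. Nothing else about the sample will be used.

\subsection{Our results and techniques}

We compute a family of tensors with two properties. A direction in which all of them are small is almost orthogonal to a known linear image of $v$. A direction in which one of them is large can be guessed, up to a weak correlation, with inverse polynomial probability.

\medskip\noindent\textbf{Cumulants.}
For symmetric tensors $K_1,\dots,K_J$ of orders $1,\dots,J$, put $K(\theta)=\sum_j\langle K_j,\theta^{\otimes j}\rangle$. Define symmetric tensors $A_j(z)$, the Appell polynomials, by the formal expansion
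\[
\calA(\theta):=e^{\theta\cdot z-K(\theta)}=\sum_{j\ge0}\langle A_j(z),\theta^{\otimes j}\rangle .
\]
For $1\le j\le J$ we have $A_j=A_j^\circ-K_j$, where $A_j^\circ$ depends only on $z$ and $K_1,\dots,K_{j-1}$. We choose the $K_j$ in turn. With $\Lambda=\sqrt{2C_2}$, let $K_j$ be the robust mean (Lemma~\ref{lem:tools}) of $A_j^\circ$ over $T$, computed with variance bound $C_2\Lambda^{2j-2}$. Set $\Sigma=2K_2$.

\begin{lemma}\label{lem:cumulant}
For $j\le J$ and every tensor $S$ of order $j$, $\hE\langle A_j,S\rangle^2\le\Lambda^{2j}\|S\|_F^2$. Every proper flattening of $K_j$ has norm at most $(6\Lambda)^j$. Moreover $\|K_1\|\le C$ and $cI\preceq\Sigma\preceq CI$.
\end{lemma}

\noindent\textbf{Penalized soft outlier removal.}
Ordinary soft outlier removal may discard a $\xi$ fraction of $T$. That could include all of $E_0$, so the learner would itself perform the erasure that the adversary cannot. We replace the budget by a price. For $q:T\to\R$ write $\E_q[f]=\frac1{|T|}\sum_{T}qf$. Let $\chi$ range over the four functions $1,\ \one_{E_+},\ \one_{E_-},\ \xi^{-1}\one_{E_0}$, and define the seminorm
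\[
\calR(q)=\big\|\E_q[zz^\top]\big\|+\sum_\chi\sum_{j=1}^J(C_3J)^{-j}\big\|\E_q[\chi A_j]\big\|_F .
\]
We solve the following convex program to additive accuracy $B^{-2}/2$:
\begin{equation}\label{eq:program}
\min_{q:\,T\to[0,1]}\ \E_{1-q}[1]+\xi\,\calR(q).
\end{equation}

\begin{lemma}\label{lem:removal}
The solution satisfies $\calR(q)\le C$ and $\sum_{\TC}(1-q)\le B^{-2}|T|$.
\end{lemma}

Let $\calS$ consist of the $K_j$ for $3\le j\le J$ and the tensors $H_{\chi,j}=\E_q[\chi A_j]$ for $1\le j\le J$. By the last two lemmas there is $L=O(J)$ such that, for $S\in\calS$ of order $j$,
\begin{equation}\label{eq:tame}
\text{all proper flattenings of $S$ have norm at most }L^j,\quad\text{and }\|S\|_F\le L^j\text{ if }j\le2 .
\end{equation}

\begin{definition}
Let $\ell(j)=\max\{1,j-2\}$. A unit vector $r$ is \emph{quiet} if $\|S[r^{\ell(j)}]\|\le\beta^j$ for every $S\in\calS$, where $j$ is the order of $S$.
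\end{definition}

Here $S[r^{\ell(j)}]$ is a scalar, a vector or a matrix, and we regard it as a matrix in all three cases.

\medskip\noindent\textbf{Quiet directions do not matter.}
Given a unit vector $r$, let $\sigma^2=r^\top\Sigma r$, $a=r^\top\Sigma v/\sigma$ and $v'=v-ar/\sigma$. Put
\begin{equation}\label{eq:ZY}
Z=r\cdot(z-K_1)/\sigma,\qquad Y=v'\cdot(z-K_1),\qquad\text{so that}\quad v\cdot z=aZ+Y+v\cdot K_1 .
\end{equation}
Let $\mu_i$ be the $i$-th moment of $N(0,1)$. For quiet $r$, the variable $Z$ has nearly the moments of a Gaussian independent of $\chi$ and $Y$.

\begin{lemma}\label{lem:moments}
If $r$ is quiet, then for each $\chi$ and all $i,l\ge0$ with $l\le2$ and $i+l\le J$,
\[
\big|\E_q[\chi Z^iY^l]-\mu_i\,\E_q[\chi Y^l]\big|\le\mu_{2k}/J .
\]
\end{lemma}

Now reweight the sample by $Z^{2k}/\mu_{2k}$. By the lemma, the mass of $E_0$ stays $O(1/B)$. But the reweighting moves $Z$ to about $\pm\sqrt{2k}$. If $|a|\sqrt k$ were large, the clean samples alone would give $E_0$ more mass than that, and dirty samples can only add to it. This is the idea behind the next statement.

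\begin{proposition}\label{prop:quiet}
Every quiet $r$ satisfies $|r\cdot\Sigma v|\le C_4/\sqrt k$.
\end{proposition}

\noindent\textbf{Other directions can be guessed.}
Algorithm~\ref{alg:guess} contracts a tensor with Gaussian vectors and returns a subgradient of the resulting spectral norm.

\begin{lemma}\label{lem:guess}
There are $\gamma=1/\poly(J)$ and $p_0=d^{-\poly(J)}$ such that, for every unit $r$ that is not quiet, the output $\bar\omega$ of Algorithm~\ref{alg:guess} satisfies $\Pr[\bar\omega\cdot r\ge\gamma]\ge p_0$.
\end{lemma}

\begin{algorithm}[t]
\caption{List Learning with Malicious Noise}\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute $u$ by \cite{ABL17,She21}. Draw $N$ samples and keep the set $T$ of those with $|t|\le B$.
\STATE Compute $K_1,\dots,K_J$ and $\Sigma$; stop if $\Sigma$ is singular. Solve \eqref{eq:program} and form $\calS$.
\STATE $m\gets\lceil\gamma^{-2}\ln k\rceil$.
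\FOR{$\lceil3p_0^{-m}\rceil$ independent trials}
\STATE Let $W$ be the span of $m$ independent outputs of Algorithm~\ref{alg:guess}.
\STATE For each $\zeta$ in a $k^{-1/2}$-net of $\{\zeta\in W:\|\zeta\|\le C_5\}$, output $u+\eta\Sigma^{-1}\zeta$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Guessing a Direction}\label{alg:guess}
\begin{algorithmic}[1]
\STATE Pick $S\in\calS$ uniformly. Let $j$ be its order and $\ell=\ell(j)$. Pick $i\in\{1,\dots,\ell\}$ uniformly.
\STATE Draw independent standard Gaussian vectors $g_1,\dots,g_\ell$.
\STATE Find unit vectors $b,b'$ with $b^\top S[g_1,\dots,g_\ell]\,b'=\|S[g_1,\dots,g_\ell]\|$.
\STATE Define $\omega$ by $\omega\cdot x=b^\top S[g_1,\dots,g_{i-1},x,g_{i+1},\dots,g_\ell]\,b'$ for all $x$.
\STATE \textbf{return} $\bar\omega=\omega/\|\omega\|$, or any unit vector if $\omega=0$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
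We have $\|\Sigma v\|\le C_5$ by Lemma~\ref{lem:cumulant}. Consider one trial. Let $W_i$ be the span of its first $i$ guesses, and let $\Delta_i$ be the component of $\Sigma v$ orthogonal to $W_i$. The norms $\|\Delta_i\|$ do not increase.

Suppose $\|\Delta_i\|>C_4/\sqrt k$. The vector $r=\Delta_i/\|\Delta_i\|$ has $r\cdot\Sigma v=\|\Delta_i\|$, so it is not quiet by Proposition~\ref{prop:quiet}. By Lemma~\ref{lem:guess}, with conditional probability at least $p_0$ the next guess has $\bar\omega\cdot r\ge\gamma$, and then $\|\Delta_{i+1}\|^2\le(1-\gamma^2)\|\Delta_i\|^2$. Since $(1-\gamma^2)^m\le1/k$, the trial ends with $\|\Delta_m\|\le C/\sqrt k$ with probability at least $p_0^m$. Some trial does so with probability at least $1-e^{-3}$.

That trial has a net point with $\|\Sigma^{-1}\zeta-v\|\le C/\sqrt k$. The corresponding output is at angle at most $C\eta/\sqrt k$ from $w^*$. Its error is at most $C\rho\epsilon/\sqrt k\le\epsilon$ by Lemma~\ref{lem:lc} and the choice of $C_0$. The total failure probability is at most $0.1+0.1+e^{-3}<1/4$.

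A grid gives a net of size $(Ckm)^{m}=2^{\poly(J)}$, so the list has size $d^{\poly(J)}$. All other work is polynomial in $N$ and $d^J$. Finally, $J=O(\rho^2)$.
\end{proof}

\section{Lower Bounds and Nasty Noise}\label{sec:lower}

If $v\cdot x$ is bounded, the adversary can hide $v$ by supplying both labels throughout a thin band.

\begin{lemma}\label{lem:induced}
Let $\theta=C_6\epsilon\le1$, and let $\calV$ be a set of unit vectors orthogonal to $e_1$ with pairwise distances at least $1$. Let $D_0$ and $(D_v)_{v\in\calV}$ be isotropic log-concave. Assume that $D_v\le(1+\epsilon)D_0$ as measures, and that $|v\cdot x|\le R$ almost surely under $D_v$. If $\eta\ge\epsilon+4\theta R$, then a learner that succeeds with probability $1/2$ on every pair $(D_v,\,e_1+\theta v)$ under malicious noise needs lists of size at least $|\calV|/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
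For Part~1, let $D_0$ be standard Gaussian and let $\calV$ be a $1$-separated subset of the unit sphere of $e_1^\perp$ of size $2^{\Omega(d)}$. Put $R_0=2\sqrt{\ln(1/\epsilon)}$. A standard normal variable lies in $[-R_0,R_0]$ with probability $1-O(\epsilon^2)$, and its conditional variance is $\varsigma^2=1-O(R_0\epsilon^2)$. Divide the conditioned variable by $\varsigma$. The resulting law is log-concave, symmetric, of variance $1$, and supported in $[-2R_0,2R_0]$. Its density relative to $N(0,1)$ is at most
\[
(1+O(\epsilon^2))\,e^{2(1-\varsigma^2)R_0^2}=1+O(R_0^3\epsilon^2)\le1+\epsilon .
\]
Let $D_v$ be the product of this law along $v$ and the standard Gaussian on $v^\perp$. Apply Lemma~\ref{lem:induced} with $R=2R_0$.

For Part~2, let every $D_v=D_0$ be uniform on $[-\sqrt3,\sqrt3]^d$, and let $m=\lfloor c\rho^2\rfloor\le\sqrt d$. A random $m$-subset of $\{2,\dots,d\}$ shares more than $m/2$ elements with a fixed one with probability at most $2^m(m/(d-1))^{m/2}$. A greedy choice therefore gives $d^{\Omega(m)}$ subsets with pairwise intersections at most $m/2$. Let $\calV$ consist of their normalized indicator vectors, and apply the lemma with $R=\sqrt{3m}$.
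\end{proof}

Part~1 explains the threshold. Beyond $\Theta(\sqrt{\ln(1/\epsilon)})$ standard deviations, choosing $D$ has the same effect as erasing samples. A nasty adversary needs no such choice.

\begin{proof}[Proof of Theorem~\ref{thm:nasty}]
Use the targets $e_1+\theta v$ of Part~1 with $D$ standard Gaussian. The adversary relabels every sample by $\sign(x_1)$ if its budget allows. Each label changes with probability at most $\theta$. So for $\eta\ge4\theta$ the budget suffices with probability at least $3/4$, by Markov's inequality. Hence, on Gaussian samples labeled by $\sign(x_1)$, the learner succeeds for each $v$ with probability at least $1/4$. No classifier has error at most $\epsilon$ for two of the targets (see the proof of Lemma~\ref{lem:induced}), so the list has size at least $|\calV|/4$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Lists of size polynomial in $d$ raise the malicious noise tolerance of log-concave halfspaces from $\Theta(\epsilon)$ to $\Theta(\epsilon\sqrt{\log(1/\epsilon)})$, and leave the nasty noise tolerance at $\Theta(\epsilon)$. We have not optimized the polynomial in the exponent of Theorem~\ref{thm:main}, whose degree is large. We do not know whether the lower bound $d^{\Omega(\rho^2)}$ is attained, or how far the sample size can be reduced.

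\appendix

\section{Choices of Constants}\label{app:const}

The constants $C_1,C_2\ge1$ come from Lemma~\ref{lem:sample}, $C_3$ from Lemma~\ref{lem:removal}, $C_4$ from Proposition~\ref{prop:quiet}, and $C_6$ from Lemma~\ref{lem:induced}. The constant $C_5$ bounds $\|\Sigma v\|$. None of them depends on $k$, and neither does any unnamed constant. The proofs assume that $k$ exceeds an absolute constant. We choose $C_0$ after all of these, large enough for that assumption and for the last step of Theorem~\ref{thm:main}.

The constant $c$ of Theorem~\ref{thm:main} is chosen last. Its hypothesis gives $\epsilon\le e^{-\rho^2/c^2}$, so $B\eta\le\rho\,e^{4C_0\rho^2+12-\rho^2/c^2}\le1/20$ when $c$ is small.

\section{Omitted Proofs from Section~\ref{sec:mal}}

\subsection{Proof of Lemma~\ref{lem:sample}}

By Part~2 of Lemma~\ref{lem:lc}, the band has mass $\Theta(B\eta)$. For a unit $r\perp u$, the density of $(t,r\cdot z)$ under $P$ is therefore at most $(C/B)e^{-c|r\cdot z|}$, and at least $c/B$ on $[-B,B]\times[-\frac1{20},\frac1{20}]$. Hence
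\begin{equation}\label{eq:band}
\Var_P(r\cdot z)\ge c,\qquad\E_P(r\cdot z)^4\le C,\qquad P(E_\pm)\ge c .
\end{equation}
By Chernoff bounds, with probability $0.98$ there are at most $2\eta N$ dirty samples, at most $C\eta N$ clean samples misclassified by $u$, and at least $cB\eta N$ clean samples in the band. Every sample in $E_0$ is of one of the first two kinds. This proves Part~1.

Given $|\TC|$, the points of $\TC$ are independent draws from $P$. The class in Part~4 has VC dimension $O(d)$, so Part~4 holds with probability $0.98$ once $|\TC|\ge CdB^4$.

Take an $L^2(P)$-orthonormal basis of the polynomials in $z$ of degree at most $J^2$. It has at most $d^{J^2}$ elements, each with fourth moment at most $C^{J^2}$ by Part~4 of Lemma~\ref{lem:lc}. The expected squared Frobenius distance between its empirical Gram matrix and the identity is thus at most $(Cd^2)^{J^2}/|\TC|$. By Markov's inequality and the choice of $N$, with probability $0.98$,
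\begin{equation}\label{eq:gram}
\tfrac12\E_Pf^2\le\hE f^2\le2\E_Pf^2\qquad\text{whenever }\deg f\le J^2 .
\end{equation}
Part~3 follows from \eqref{eq:band} and \eqref{eq:gram}. For Part~2, the KLS inequality for the law of $z$ gives
\[
\hVar f\le\hE(f-\E_Pf)^2\le2\Var_Pf\le C\,\E_P\|\nabla f\|^2\le2C\,\hE\|\nabla f\|^2 .
\]
The moment bound follows from Part~4 of Lemma~\ref{lem:lc} and from \eqref{eq:gram} applied to $f^{J/2}$ and to $f$. \qed

\subsection{Proof of Lemma~\ref{lem:cumulant}}

\emph{Second moments.} We induct on $j$, starting from $A_0=1$. We may take $S$ symmetric. Differentiating $\calA(\theta)$ in $z_i$ multiplies it by $\theta_i$, so $\partial_i\langle A_j,S\rangle=\langle A_{j-1},S[e_i]\rangle$ in any orthonormal basis $(e_i)$ of $u^\perp$. By Lemma~\ref{lem:sample},
\[
\hVar\langle A_j^\circ,S\rangle\le C_2\sum_i\hE\langle A_{j-1},S[e_i]\rangle^2\le C_2\Lambda^{2j-2}\|S\|_F^2 .
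\]
The robust mean therefore satisfies
\begin{equation}\label{eq:bias}
\|\hE A_j\|_F^2\le C\xi\cdot C_2\Lambda^{2j-2}\le C_2\Lambda^{2j-2}.
\end{equation}
Adding the variance and the squared mean completes the induction.

We have $A_1=z-K_1$ and $2A_2=A_1A_1^\top-\Sigma$. By \eqref{eq:bias}, $K_1$ and $\Sigma$ are within $C\sqrt\xi$ of the mean and covariance of $z$ over $\TC$. Part~3 of Lemma~\ref{lem:sample} gives the claims about them.

\emph{Flattenings.} A formal power series in two vector variables can be written uniquely as
\[
F(\theta,\phi)=\sum_{a,b}\langle\theta^{\otimes a},M_{ab}\,\phi^{\otimes b}\rangle,
\]
with each matrix $M_{ab}$ symmetric in its row indices and in its column indices. Discard all terms with $a+b>J$ and put $\|F\|_*=\sum_{a,b}\|M_{ab}\|(6\Lambda)^{-a-b}$. This norm is submultiplicative. Indeed, the matrix of a product of two terms is the Kronecker product of their matrices, multiplied on each side by the orthogonal projection onto symmetric tensors.

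Let $G=\hE[\calA(\theta)\calA(\phi)]$ and $G'=\hE[\calA(\theta+\phi)]$. Both have constant term $1$. The matrices of $G$ are $\hE[A_aA_b^\top]$, of norm at most $\Lambda^{a+b}$ by Cauchy--Schwarz. Those of $G'$ are flattenings of $\binom{a+b}a\hE A_{a+b}$, of norm at most $\binom{a+b}a\Lambda^{a+b}$. Thus $\|G-1\|_*$ and $\|G'-1\|_*$ are at most $\sum_{j\ge1}3^{-j}=1/2$, and so $\|\log G\|_*,\|\log G'\|_*\le\ln2$. By the definition of $\calA$,
\[
\log G-\log G'=K(\theta+\phi)-K(\theta)-K(\phi).
\]
For $a,b\ge1$ with $a+b=j$, the matrix of the right side is $\binom ja$ times a flattening of $K_j$. Since $\binom ja\ge2>2\ln2$, that flattening has norm at most $(6\Lambda)^j$. \qed

\subsection{Proof of Lemma~\ref{lem:removal}}

Let $h:T\to[0,1]$ vanish outside $\TC$, and let $\bar h=\E_h[1]$. H\"older's inequality with Lemmas~\ref{lem:sample} and~\ref{lem:cumulant} gives
\[
\|\E_h[A_j]\|_F=\sup_{\|S\|_F=1}\E_h\langle A_j,S\rangle\le(CJ\Lambda)^j\,\bar h^{1-1/J},\qquad\|\E_h[zz^\top]\|\le CJ^2\,\bar h^{1-1/J}.
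\]
For $C_3$ large enough, the first bound yields
\begin{equation}\label{eq:holder}
\sum_{j=1}^J(C_3J)^{-j}\|\E_h[A_j]\|_F\le10^{-3}\,\bar h^{1-1/J}.
\end{equation}

Apply \eqref{eq:holder} to the indicators of $\TC$, $\TC\cap E_\pm$ and $\TC\cap E_0$. The last has mass at most $\xi$, and $\xi^{-1/J}\le e^2$. Together with Part~3 of Lemma~\ref{lem:sample}, this shows $\calR(\one_{\TC})\le C$. Comparing $q$ with $\one_{\TC}$ in \eqref{eq:program} gives $\xi\calR(q)\le\xi+C\xi+B^{-2}$, which is the first claim.

Next take $h=(1-q)\one_{\TC}$. Each $\xi\chi$ takes values in $[0,1]$, so \eqref{eq:holder} applies to $\xi\chi h$. Also $CJ^2\xi\le10^{-3}$. Hence $\xi\calR(h)\le\bar h^{1-1/J}/200$. Comparing $q$ with the feasible point $q+h$ gives
\[
\bar h\le B^{-2}/2+\xi\calR(h)\le B^{-2}/2+\bar h^{1-1/J}/200 .
\]
If $\bar h>B^{-2}$, then $\bar h^{-1/J}<e^4<100$, and the right side is less than $\bar h$. So $\bar h\le B^{-2}$. \qed

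\subsection{Proof of Lemma~\ref{lem:moments}}

We work with formal series in scalars $s,\tau$, modulo $\tau^3$ and all terms of total degree above $J$. The norm $\big|\sum c_{il}s^i\tau^l\big|_J=\sum|c_{il}|J^i$ is submultiplicative. Put $\theta=sr/\sigma+\tau v'$, and note that $r^\top\Sigma v'=0$ and $1/\sigma,\|v'\|\le C$. Since $sZ+\tau Y=\theta\cdot(z-K_1)$,
\[
\E_q[\chi e^{sZ+\tau Y}]=e^{s^2/2}Q(s,\tau),\qquad Q=e^{\tau^2v'^\top\Sigma v'/2}\;e^{\tilde K}\,\tilde H,
\]
where $\tilde K=\sum_{j\ge3}\langle K_j,\theta^{\otimes j}\rangle$ and $\tilde H=\E_q[\chi]+\sum_{j\ge1}\langle H_{\chi,j},\theta^{\otimes j}\rangle$.

Let $S\in\calS$ have order $j$. If $i\ge1$, $l\le2$ and $i+l=j$, then $i\ge\ell(j)$, so quietness gives $|\langle S,r^{\otimes i}\otimes v'^{\otimes l}\rangle|\le\beta^j\|v'\|^l$. The terms of $\langle S,\theta^{\otimes j}\rangle$ that involve $s$ therefore have total norm at most $(CJ\beta)^j$. Every surviving term of $\tilde K$ involves $s$. Summing over $j$,
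\[
|e^{\tilde K}-1|_J\le CJ\beta,\qquad|\tilde H-\tilde H(0,\tau)|_J\le CJ\beta .
\]
Also $|\tilde H(0,\tau)|_J\le CJ^2$, by \eqref{eq:tame} and $\E_q[\chi]\le1$. It follows that $|Q-Q(0,\tau)|_J\le CJ^3\beta$.

Comparing coefficients of $s^i\tau^l$,
\[
\E_q[\chi Z^iY^l]=l!\sum_{i'=0}^i\frac{i!}{(i-i')!}\,\mu_{i-i'}\,Q_{i'l}.
\]
The term $i'=0$ equals $\mu_i\E_q[\chi Y^l]$. The others sum in absolute value to at most $2\mu_J\cdot CJ^3\beta$. Since $\mu_J\le J^2\mu_{2k}$ and $\beta=J^{-7}$, this is at most $\mu_{2k}/J$ for large $k$. \qed

\subsection{Proof of Proposition~\ref{prop:quiet}}

Replacing $r$ by $-r$ if needed, assume $a\ge0$. Since $\sigma\le C$, it suffices to show $a\le C/\sqrt k$.

We first record how to pass between $q$ and $P$. Let $F(t,z)$ take values in $[0,17^k]$, and suppose each set $\{F>\lambda\}$, $\lambda\ge0$, is an intersection of at most five halfspaces. Integrating Part~4 of Lemma~\ref{lem:sample} over $\lambda$, and using Part~1 and Lemma~\ref{lem:removal}, we get
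\begin{equation}\label{eq:transfer}
\E_q[F]\le\E_PF+2\cdot17^k\xi,\qquad\E_q[F\one_{\TC}]\ge\tfrac12\E_PF-2\cdot17^kB^{-2}.
\end{equation}
Note that $17^k/B\to0$ as $k\to\infty$, because $e^4>17$.

\medskip\noindent\textbf{Step 1: a log-concave test function with mass on both sides of the band.}
Let $\psi=Z^{2k}/\mu_{2k}$ and $X=Z/\sqrt{2k+1}$. The polynomial
\[
\pi(X)=(X+1)^2(X-\tfrac12)(\tfrac32-X)=-X^4+\tfrac94X^2+\tfrac12X-\tfrac34
\]
satisfies $\pi(X)\le2\cdot\one\{\frac12\le X\le\frac32\}$. If $Z$ were standard normal, $\psi\,\pi(X)$ would have mean $\frac32-\frac{2k+3}{2k+1}\ge\frac14$. By \eqref{eq:band} and \eqref{eq:transfer}, $\E_q[\one_{E_\pm}]\ge c$. Lemma~\ref{lem:moments} now gives, for an absolute constant $c_1>0$,
\[
\E_q\big[\one_{E_\pm}\,\psi\,\one\{\tfrac12\le X\le\tfrac32\}\big]\ge\tfrac18\E_q[\one_{E_\pm}]-3/J\ge2c_1 .
\]
The same lemma and $\calR(q)\le C$ give $\E_q[\psi Y^2]\le\E_q[Y^2]+1\le C$. So $\E_q[\psi\one\{Y<-C_7\}]\le c_1$ for an absolute constant $C_7$. Define
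\[
\Psi(z)=\psi\cdot\one\{\tfrac12\le X\le\tfrac32,\ Y\ge-C_7\}.
\]
Then $\E_q[\one_{E_\pm}\Psi]\ge c_1$. The function $\Psi$ is log-concave, and $\Psi\le(6k)^k/k!\le17^k$. For any interval $I$, \eqref{eq:transfer} applies to $\Psi\one\{t\in I\}$. In particular $\E_P[\one_{E_\pm}\Psi]\ge c_1/2$.

\medskip\noindent\textbf{Step 2: from the wide band to a thin one.}
Let $f_P$ be the density of $P$, and let $\Phi(t)=\int\Psi(z)f_P(t,z)\,dz$. This function is log-concave by Pr\'ekopa's theorem. By Step~1 it is at least $c_1/B$ at some point of $[B/2,B]$ and at some point of $[-B,-B/2]$. Hence $\Phi\ge c_1/B$ on all of $[-B/2,B/2]$.

\medskip\noindent\textbf{Step 3: the clean samples are still present.}
Let $C_8=(4C_1+4)/c_1$, which is at most $B/2$ for large $k$. Suppose that
\begin{equation}\label{eq:large}
a\sqrt{2k+1}/2>C_7+C_8+|v\cdot K_1| .
\end{equation}
By \eqref{eq:ZY}, $v\cdot z>C_8$ wherever $\Psi>0$. So every clean sample with $\Psi>0$ and $-C_8\le t<0$ has label $+1$ and lies in $E_0$. Since $\psi\ge\Psi\ge0$, Step~2 and \eqref{eq:transfer} give
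\[
\E_q[\one_{E_0}\psi]\ge\frac{c_1C_8}{2B}-\frac{2\cdot17^k}{B^2}\ge\frac{2C_1+1}{B}.
\]
But Lemma~\ref{lem:moments} with $\chi=\xi^{-1}\one_{E_0}$ gives $\E_q[\one_{E_0}\psi]\le\xi(1+1/J)\le2C_1/B$. So \eqref{eq:large} is false, and its right side is bounded by an absolute constant. \qed

\subsection{Proof of Lemma~\ref{lem:guess}}

Fix $S\in\calS$ of order $j$ with $\|S[r^\ell]\|>\beta^j$, where $\ell=\ell(j)\ge j/3$. Let $p=2\lceil\ln d\rceil$, and write $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable. For $\lambda>0$ and $0\le i\le\ell$ put
\[
\phi_i=\Big\|\ \|S[g_1+\lambda r,\dots,g_i+\lambda r,\,g_{i+1},\dots,g_\ell]\|\ \Big\|_{L^p}.
\]

\noindent\textbf{Step 1: some shift increases the norm.}
To bound $\phi_0$, bound the spectral norm by the Schatten $p$-norm and apply the noncommutative Khintchine inequality to $g_1,\dots,g_\ell$ in turn. Each application moves one index to the rows or to the columns. So $\phi_0$ is at most $(C\sqrt p)^\ell$ times the sum of the Schatten norms of $2^\ell$ flattenings of $S$. For $j\ge3$ these are proper, because the two uncontracted indices stay on opposite sides. By \eqref{eq:tame}, in all cases each has Schatten norm at most $d^{j/p}L^j\le(eL)^j$. Thus $\phi_0\le(C_9L^3\sqrt p)^\ell$ for an absolute constant $C_9$.

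By Jensen's inequality, $\phi_\ell\ge\lambda^\ell\|S[r^\ell]\|>(\lambda\beta^3)^\ell$. Choose $\lambda=11C_9(L/\beta)^3\sqrt p$. Then $\phi_\ell>11^\ell\phi_0$, so $\phi_i>11\phi_{i-1}$ for some $i$. Fix this $i$.

\medskip\noindent\textbf{Step 2: the increase occurs with noticeable probability.}
The vectors other than $g_i$ define a random seminorm
\[
\nu(x)=\|S[g_1+\lambda r,\dots,g_{i-1}+\lambda r,\,x,\,g_{i+1},\dots,g_\ell]\| .
\]
Let $U=\lambda\nu(r)$ and $V=(\E_{g_i}\nu(g_i)^p)^{1/p}$. Then $\|V\|_{L^p}=\phi_{i-1}$ and $\|U\|_{L^p}\ge\phi_i-\phi_{i-1}>10\|V\|_{L^p}$. Hence $\E[U^p\one\{U\le5V\}]\le\frac12\E U^p$. The variable $U$ is the norm of a polynomial map of degree less than $\ell$ in Gaussian variables. By Cauchy--Schwarz and Part~4 of Lemma~\ref{lem:lc},
\[
\Pr[U>5V]\ge\tfrac14\big(\|U\|_{L^p}/\|U\|_{L^{2p}}\big)^{2p}\ge C^{-p\ell}.
\]
Given the other vectors, $\nu(g_i)\le2V$ with probability at least $1/2$, by Markov's inequality.

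\medskip\noindent\textbf{Step 3: the subgradient is correlated with $r$.}
Assume both events. Run Algorithm~\ref{alg:guess} with this $S$ and $i$, but with $g_1,\dots,g_i$ each shifted by $\lambda r$. Its vector $\omega$ satisfies $|\omega\cdot x|\le\nu(x)$ for all $x$, and $\omega\cdot x=\nu(x)$ at $x=g_i+\lambda r$. Therefore
\[
\lambda\,\omega\cdot r=\nu(g_i+\lambda r)-\omega\cdot g_i\ge U-2\nu(g_i)>V .
\]
Taking $L^p$ norms in $|\omega\cdot x|\le\nu(x)$ over a fresh standard Gaussian $x$ gives $c\sqrt p\,\|\omega\|\le V$. So $\omega\ne0$ and $\bar\omega\cdot r\ge c\sqrt p/\lambda=:\gamma$. This is $1/\poly(J)$ and does not depend on $d$.

\medskip\noindent\textbf{Step 4: removing the shift.}
The density of the shifted law relative to the unshifted one has second moment $e^{i\lambda^2}$. By Cauchy--Schwarz, an event of shifted probability $\kappa$ has unshifted probability at least $\kappa^2e^{-J\lambda^2}$. Here $\kappa\ge C^{-pJ}$ and $\lambda^2=\poly(J)\ln d$. The algorithm picks the right $S$ and $i$ with probability at least $1/(5J^2)$. The product of these bounds is $d^{-\poly(J)}$. \qed

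\section{Omitted Proofs from Sections~\ref{sec:intro} and~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:induced}}

Let $P_v$ be the law of a clean sample for the pair $(D_v,e_1+\theta v)$. Its label is $\sign(x_1)$ whenever $|x_1|>\theta R$. So every $P_v$ is dominated by the measure
\[
(1+\epsilon)\,D_0(dx)\,\one\{y=\sign(x_1)\ \text{or}\ |x_1|\le\theta R\}
\]
on $\R^d\times\{\pm1\}$. Its total mass is at most $(1+\epsilon)(1+2\theta R)\le1+\eta\le1/(1-\eta)$. Its normalization $Q$ thus satisfies $Q\ge(1-\eta)P_v$ for all $v$. By drawing dirty samples from $(Q-(1-\eta)P_v)/\eta$, the adversary makes the samples independent draws from $Q$. The law of the list then does not depend on $v$.

The distributions $D_v$ and $D_0$ are within total variation distance $\epsilon$. So a classifier with error at most $\epsilon$ for the pair indexed by $v$ disagrees with $e_1+\theta v$ on $D_0$-mass at most $2\epsilon$. Two targets are at angle at least $\theta/\sqrt2$. By Lemma~\ref{lem:lc} they disagree on $D_0$-mass more than $4\epsilon$ when $C_6$ is large. Each classifier therefore serves at most one $v$. Summing the success probabilities over $v$ gives the claim. \qed

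\subsection{Proof of Corollary~\ref{cor:trusted}}

When Algorithm~\ref{alg:main} succeeds, it outputs $M=d^{\poly(\rho)}$ vectors $u+\eta v_i$ with $\|v_i\|\le C$. By increasing $C_0$, we can ensure that one has $\|v_i-v\|\le c'/\rho$, for any fixed $c'>0$. Request trusted labels at independent points $\eta t\,u+z$, with $(t,z)$ standard Gaussian. Candidate $i$ errs on such a point with probability equal to the angle between $(1,v_i)$ and $(1,v)$ divided by $\pi$, which is $\Theta(\|v_i-v\|)$. By multiplicative Chernoff bounds and a union bound, after $O(\rho\log M)$ labels the candidate with fewest mistakes has $\|v_i-v\|\le Cc'/\rho$ with probability $0.95$. Its error is at most $\epsilon$ when $c'$ is small.

Conversely, the adversaries in Theorem~\ref{thm:lower} ignore the state of the learner. Given a learner that uses $m$ trusted labels, fix its samples and coins and collect its outputs over all $2^m$ answer strings. This is a list of size at most $2^m$ that succeeds whenever the learner does. \qed

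\section{Properties of Log-Concave Distributions and Other Tools}

\begin{lemma}\label{lem:lc}
The following hold with absolute constants.
\begin{enumerate}
\item \emph{\cite{BL13}} Under an isotropic log-concave distribution, two homogeneous halfspaces at angle $\theta$ disagree with probability between $c\theta$ and $C\theta$.
\item \emph{\cite{LV07,KLT09}} Marginals of log-concave functions are log-concave (Pr\'ekopa). An isotropic log-concave density on $\R$ or $\R^2$ is at least $c$ on the ball of radius $1/9$ and at most $Ce^{-c\|x\|}$ everywhere. On $\R$ it is at most $1$.
\item \emph{(KLS; \cite[Theorem~1.1]{BKL26})} If a log-concave distribution has covariance at most $\sigma^2I$, then $\Var f\le C\sigma^2\,\E\|\nabla f\|^2$ for all locally Lipschitz square-integrable $f$.
\item \emph{\cite{CW01}} If $f$ is a polynomial map of degree at most $j$ into a normed space and $1\le p\le p'$, then $\|f\|_{L^{p'}}\le(Cp'/p)^j\|f\|_{L^p}$ under every log-concave distribution.
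\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:tools}
The following hold with absolute constants.
\begin{enumerate}
\item \emph{(Robust mean; \cite{SCV18})} Suppose a finite multiset in Euclidean space has a subset of relative size at least $1-\xi\ge3/4$ with mean $\mu$ and covariance at most $\sigma^2I$. Given $\xi$ and $\sigma$, one can find in polynomial time a point within distance $C\sigma\sqrt\xi$ of $\mu$.
\item \emph{(Noncommutative Khintchine; \cite{Buc01})} Let $M_1,\dots,M_n$ be matrices of the same shape. Let $M_{\rm row}$ and $M_{\rm col}$ be the block matrices obtained by placing them side by side and by stacking them. For even $p\ge2$, independent standard normal $g_i$, and the Schatten norm $\|\cdot\|_{S_p}$,
\[
\Big(\E\Big\|\sum_ig_iM_i\Big\|_{S_p}^p\Big)^{1/p}\le C\sqrt p\,\big(\|M_{\rm row}\|_{S_p}+\|M_{\rm col}\|_{S_p}\big).
\]
\end{enumerate}
\end{lemma}

\end{document}
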